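\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\allowdisplaybreaks[1]

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\TV}{TV}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Finding a planted clique that hides while being probed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
R\'acz and Schiffer showed that, up to logarithmic factors, it takes $n^2/k^2$ adaptive edge queries to detect a planted $k$-clique in $G(n,1/2)$, and $n^2/k^2+n$ queries to find it. We determine how far these results extend when an online adversary may flip pairs at a fixed rate of $\rho$ per query. We take $k=n^{\gamma}$ and $\rho=n^{\tau}$ for constants $\gamma\in(0,1)$ and $\tau\in\mathbb{R}$, exclude boundary cases, and give query complexities up to factors $n^{o(1)}$.

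Both results survive precisely when $\rho<\min\{k/n,\,k^3/n^2\}$. At higher rates exact recovery is impossible, and the complexity of detection is $\rho n^3/k^3$, $n^3/k^3$, $n^4/k^4$, or infinite, in regions that we identify. Almost all of the clique can be found with $n^2/k^2+n$ queries if $\rho<k^3/n^2$, while no number of queries finds a constant fraction of it if $\rho>k^3/n^2$. In particular, with one flip per query, cliques below size $n^{2/3}$ are undetectable, and detecting larger ones takes $n^3/k^3$ queries. The lower bounds are unconditional and hold for fully adaptive algorithms with unlimited computation.
\end{abstract}

\section{Introduction}\label{sec:intro}

A clique of size $k$ planted in an Erd\H{o}s--R\'enyi graph can be located after inspecting very little of the graph. R\'acz and Schiffer~\cite{RS20} proved that, for $k\ge(2+\eps)\log n$ and up to logarithmic factors, $n^2/k^2$ edge queries are necessary and sufficient for detection, and $n^2/k^2+n$ for recovery. Their algorithms examine a small set of vertices exhaustively, and they rely on polylogarithmically many clique edges that lie in this set. A clique that notices the investigation could delete those edges before they are read. This paper determines how much interference of this kind any algorithm can tolerate, and at what cost.

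We use the fixed-rate online corruption model of Kalemaj, Raskhodnikova, and Varma~\cite{KRV23}, with real rates as in Ben-Eliezer, Kelman, Meir, and Raskhodnikova~\cite{BKMR}. The graph has vertex set $[n]$. At each step $t=1,2,\dots,q$ the algorithm names a pair of vertices and learns whether it is currently an edge. The adversary may then flip up to
\[
\lfloor t\rho\rfloor-\lfloor (t-1)\rho\rfloor
\]
pairs, turning edges into nonedges or conversely. Here $\rho>0$ is the \emph{rate}, and unused flips cannot be saved. The algorithm knows $n$, $k$, and $\rho$. It may be adaptive and randomized, may repeat queries, and has unlimited computational power. The adversary knows the graph, the planted clique, the algorithm, and everything that has happened so far. It does not know the future random choices of the algorithm.

The initial graph $G$ is drawn according to one of the hypotheses
\[
H_0: G\sim G(n,1/2),\qquad\qquad H_1: G\sim G(n,1/2,k).
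\]
Under $H_1$, a uniformly random $k$-set $K$ is made into a clique in a sample of $G(n,1/2)$. The risk of a test $\cA$ is
\[
\Risk(\cA):=\sup\p_0(\cA=1)+\sup\p_1(\cA=0),
\]
where both suprema are over adversaries of rate $\rho$. Throughout the paper,
\[
k=\lfloor n^{\gamma}\rfloor,\qquad \rho=n^{\tau},\qquad p:=k/n,
\]
where $\gamma\in(0,1)$ and $\tau\in\mathbb{R}$ are fixed and $n\to\infty$. We write $\log$ for $\log_2$, and w.h.p.\ for ``with probability $1-o(1)$''.

Our first theorem gives the exponent of the query complexity of detection. Define
\[
\delta^*:=\begin{cases}
2-2\gamma & \text{if } \tau<3\gamma-2 \text{ and } \tau\le\gamma-1,\\
3-3\gamma+\tau & \text{if } \tau<3\gamma-2 \text{ and } \gamma-1<\tau<0,\\
3-3\gamma & \text{if } 0\le\tau<3\gamma-2,\\
4-4\gamma & \text{if } 3\gamma-2<\tau<6\gamma-4,\\
\infty & \text{if } \tau>\max\{3\gamma-2,\ 6\gamma-4\}.
\end{cases}
\]
This covers every $(\gamma,\tau)$ outside the lines $\tau=3\gamma-2$ and $\tau=6\gamma-4$.

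\begin{theorem}[Detection against an online adversary]\label{thm:detection}
Suppose that $(\gamma,\tau)$ falls in one of the five cases above.
\begin{enumerate}[(a)]
\item For every fixed $\delta<\delta^*$, every algorithm that makes at most $n^{\delta}$ adaptive queries has risk at least $1-o(1)$. If $\delta^*=\infty$, this holds with no restriction on the number of queries.
\item If $\delta^*<\infty$, then a nonadaptive randomized algorithm achieves risk $o(1)$ with $O(n^{\delta^*}\log^6n)$ queries.
\end{enumerate}
\end{theorem}

Recovery has no intermediate exponents. Whenever it is possible, it costs essentially the same as in a static graph. However, exact and almost exact recovery have different thresholds.

\begin{theorem}[Recovery against an online adversary]\label{thm:recovery}
Let $G\sim G(n,1/2,k)$, with planted clique $K$.
\begin{enumerate}[(a)]
\item In each of the following cases there is an adversary for which the stated bound holds for every algorithm that makes $q$ adaptive queries and outputs a set $\wh K$ of at most $2k$ vertices.
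\begin{enumerate}[(i)]
\item If $\tau>3\gamma-2$ and $q$ is arbitrary, then $|\wh K\cap K|=o(k)$ w.h.p.
\item If $\tau>\gamma-1$ and $q$ is arbitrary, then $\p_1(\wh K=K)=o(1)$.
\item If $\tau$ is arbitrary and $q=o(n^2/k^2+n)$, then $|\wh K\cap K|=o(k)$ w.h.p.
\end{enumerate}
\item If $\tau<3\gamma-2$, then an algorithm with $O((n^2/k^2+n)\log^6n)$ queries outputs, against every adversary, a set with $|\wh K\triangle K|=o(k)$ w.h.p. If also $\tau<\gamma-1$, then it achieves $\wh K=K$ w.h.p.
\end{enumerate}
\end{theorem}

The adversaries in our lower bounds are of a restricted kind. They do nothing under $H_0$, and under $H_1$ they only delete edges of $K$ that have not yet been queried. Part~(a)(iii) needs no adversary and is a routine extension of~\cite{RS20}. We include it to show that the query bound in~(b) is optimal up to logarithmic factors.

Table~\ref{tab:phase} collects the results. Apart from boundary cases, the bounds of~\cite{RS20} remain valid up to logarithmic factors exactly when $\rho<\min\{k/n,k^3/n^2\}$. The case $\tau=0$ deserves its own statement.

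\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
Rate & Detection & Almost exact recovery & Exact recovery\\ \hline
$\rho<\min\{k/n,\,k^3/n^2\}$ & $n^2/k^2$ & $n^2/k^2+n$ & $n^2/k^2+n$\\
$k/n<\rho<\min\{1,\,k^3/n^2\}$ & $\rho n^3/k^3$ & $n$ & impossible\\
$1\le\rho<k^3/n^2$ & $n^3/k^3$ & $n$ & impossible\\
$k^3/n^2<\rho<k^6/n^4$ & $n^4/k^4$ & impossible & impossible\\
$\rho>\max\{k^3/n^2,\,k^6/n^4\}$ & impossible & impossible & impossible
\end{tabular}
\caption{Query complexity up to factors $n^{o(1)}$. Strict inequalities refer to the exponents of $n$. The second row occurs only for $\gamma>1/2$, and the next two only for $\gamma>2/3$.}\label{tab:phase}
\end{table}

\begin{corollary}[One flip per query]\label{cor:one}
Let $\rho=1$. Then exact recovery is impossible for every $\gamma\in(0,1)$. Moreover:
\begin{enumerate}[(a)]
\item If $\gamma<2/3$, then no number of queries suffices to detect the clique or to find a constant fraction of it.
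\item If $\gamma>2/3$, then detection takes $(n/k)^{3+o(1)}$ queries, and almost exact recovery takes $n^{1+o(1)}$ queries.
\end{enumerate}
\end{corollary}

We do not treat the boundary cases, and our lower bounds leave factors $n^{o(1)}$ undetermined. Two variants of the model also remain open. In one, the adversary may save its flips for later; our lower bounds still apply there, but need not be tight. In the other, the adversary makes visible erasures, which may give away the location of the clique.

The introduction continues with motivation and related work. Section~\ref{sec:algorithms} contains the algorithms, which prove part~(b) of each theorem. Section~\ref{sec:lb} contains the lower bounds, which are the main contribution.

\subsection{Motivation}\label{sec:motivation}

One application proposed in~\cite{RS20} is the search for a close-knit group in a social network whose links are expensive to inspect. Such a search takes time, and a group that wants to stay hidden can cut its ties in the meantime. Informally, the thresholds above compare the speeds of the two sides. The adversary needs time $k/\rho$ to remove one vertex from the clique, and time $k^2/\rho$ to remove the whole clique. The algorithm needs time $n$ to visit every vertex, time $n^2/k^2$ to find out whether one vertex has a raised degree, and time $n^4/k^4$ to find out whether the edge density is raised. The equations $k/\rho=n$, $k/\rho=n^2/k^2$, and $k^2/\rho=n^4/k^4$ give the rates $k/n$, $k^3/n^2$, and $k^6/n^4$.

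A second motivation is the question in~\cite{RS20} about connections to computational hardness. In a static graph, the known efficient tests use about $n^3/k^3$ queries, and it is conjectured that no efficient test does substantially better~\cite{MAC20,HMP}. Corollary~\ref{cor:one} produces this exponent without any computational assumption. For $\gamma>2/3$, a test that improves on $n^3/k^3$ by a polynomial factor is defeated by one deletion per query, whereas a polynomial-time degree test is not.

\subsection{Related work}\label{sec:related}

For static graphs, Huleihel, Mazumdar, and Pal~\cite{HMP} sharpened the logarithmic factors in the detection bounds of~\cite{RS20} and treated planted dense subgraphs. Mardia, Asi, and Chandrasekher~\cite{MAC20} gave sublinear-time algorithms based on subsampled degrees. They also proved a lower bound of order $n^{3-\eps}/k^3$ for nonadaptive tests with rectangular query sets, assuming the planted clique conjecture. Mardia, Verchand, and Wein~\cite{MVW24} obtained the same exponent for nonadaptive low-degree tests. Our algorithms adapt the scan-and-extend method of~\cite{RS20} and the degree test of~\cite{MAC20}.

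Online adversaries were introduced for property testing in~\cite{KRV23}. Transitions from the usual query complexity to impossibility, as the rate grows, were found for sortedness in~\cite{BKMR}, which also discusses the link with Maker--Breaker games. The recent paper~\cite{SF26} uses this link to test subgraph freeness under online erasures. The idea of defeating an adversary by making each query unpredictable comes from this line of work. To our knowledge, the planted clique problem has not been studied in this model.

Steinhardt~\cite{Ste17} showed that robustness can move an information-theoretic threshold to a conjectured computational one. His result concerns a semirandom planted clique model in which the adversary acts in advance and the whole graph is observed. Anagnostopoulos et al.~\cite{ALLLM16} studied probing a block model that evolves over time.

The lower bound in~\cite{RS20} shows that no query lands inside $K$. That method cannot go beyond $n^2/k^2$ queries. In our setting polynomially many planted edges may be read, and an adaptive algorithm could try to use them to steer later queries into $K$. Our main tool, Lemma~\ref{lem:key}, limits such steering when the planted edges that are read admit an orientation of bounded out-degree. We combine it with the greedy strategy for the box game, or cup game, of Chv\'atal and Erd\H{o}s~\cite{CE78} and Dietz and Sleator~\cite{DS87}.

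\section{Algorithms}\label{sec:algorithms}

Each random choice below is made just before it is used. Call a pair \emph{altered} if it has been flipped at least once so far. The adversary makes at most $\rho\ell$ flips during the first $\ell$ steps, and at most $\rho\ell+1$ flips during any $\ell$ consecutive steps. We will often use the Azuma--Hoeffding inequality: the average of $\ell$ successive $\{0,1\}$-valued answers differs by more than $x$ from the average of their conditional means with probability at most $2e^{-2\ell x^2}$. All estimates are uniform over adversaries.

\subsection{Detecting the clique}\label{sec:alg_detection}

For low rates we use a sparse scan test. We query only a small random part of a large block of the adjacency matrix, so that the adversary cannot tell which entries to change. Assume that $\tau<3\gamma-2$, which means that $\rho$ is smaller than $kp^2$ by a power of $n$. Set
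\[
s:=\lceil(1+\rho/p)\log^4n\rceil,\qquad m:=\lceil 2s/p\rceil,\qquad d:=\lceil p^{-1}\log^2n\rceil,\qquad \mu:=ds/m.
\]
Then $s=o(k)$, $m=o(n)$, $d=o(m)$, and $\mu=(1/2+o(1))\log^2n$.

Let $U:=[m]$. The scan draws $m$ vertices, called \emph{rows}, one at a time and without replacement from $[n]\setminus U$. After drawing a row $w$, it queries $w$ against $d$ partners drawn without replacement from $U$. The \emph{score} of $w$ for a set $X\subseteq U$ is the number of partners in $X$ that gave a positive answer. A set $X\subseteq U$ of size $s$ is \emph{accepted} if at least $s$ rows have score at least $0.95\mu$ for $X$. The number of queries is
\begin{equation}\label{eq:scan}
md=O\big((p^{-2}+\rho p^{-3})\log^6n\big).
\end{equation}

\begin{lemma}[Sparse scan]\label{lem:scan}
Let $\tau<3\gamma-2$. Under $H_0$, w.h.p.\ no set is accepted. Under $H_1$, w.h.p.\ some set is accepted, and every accepted set $X$ satisfies $|X\cap K|>0.8s$.
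\end{lemma}

\begin{proof}
We first bound the effect of the adversary. During the scan, at most
\[
\frac{\rho md}{s/\log n}=O(\rho p^{-2}\log^3n)=o(k)
\]
vertices outside $U$ ever have more than $s/\log n$ altered pairs to $U$. Call a row \emph{spoiled} if it has this property at the moment it is drawn. Each row is spoiled with conditional probability $o(p)$, so w.h.p.\ there are $o(s)$ spoiled rows.

While an unspoiled row is examined, it has at most $s/\log n+\rho d+1\le 2s/\log n$ altered pairs to $U$. Thus each of its queries lands on an altered pair with conditional probability at most $3s/(m\log n)$. With $j=\lceil\mu/100\rceil$, the probability that $j$ of them do so is at most $(3e\mu/(j\log n))^j=n^{-\omega(1)}$. Define \emph{clean scores} by using the initial graph $G$ in place of the answers. Then w.h.p., for every unspoiled row and every $X$, the score is within $0.01\mu$ of the clean score.

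Now condition on $K$ and on the rows, where $K=\varnothing$ under $H_0$. The clean scores of different rows are independent. Fix $X$ with $|X\cap K|\le0.8s$. A given row has at most $0.92s$ neighbors in $X$, except with probability $e^{-\Omega(s)}$. If so, its clean score is hypergeometric with mean at most $0.92\mu$. It therefore reaches $0.94\mu$ with total probability $e^{-\Omega(\mu)}=n^{-\omega(1)}$. The probability that this happens to $s/2$ rows, for some such $X$, is at most $n^s(m\,n^{-\omega(1)})^{s/2}=o(1)$. Hence w.h.p.\ no such $X$ is accepted.

Under $H_1$, w.h.p.\ $|K\cap U|\ge s$ and at least $1.5s$ rows lie in $K$. Let $X$ consist of the first $s$ vertices of $K\cap U$. The clean score of a row in $K$ is hypergeometric with mean $\mu$, so w.h.p.\ it is at least $0.96\mu$ for all such rows. Thus $X$ is accepted.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:detection}(b)]
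If $\tau<\min\{0,3\gamma-2\}$, we output $1$ exactly when the scan accepts some set. Lemma~\ref{lem:scan} and~\eqref{eq:scan} give the claim. In the two remaining cases we have $\gamma>2/3$.

Suppose that $0\le\tau<3\gamma-2$. Draw $\lceil p^{-1}\log n\rceil$ uniform vertices, one at a time, and query each against $\ell=\lceil p^{-2}\log^2n\rceil$ independent uniform partners. Output $1$ if some drawn vertex gets a fraction at least $1/2+p/4$ of positive answers. This takes $O(p^{-3}\log^3n)$ queries.

W.h.p., all degrees in $G$ are $n/2+o(k)$ outside $K$ and $n/2+k/2+o(k)$ inside $K$, and under $H_1$ some drawn vertex lies in $K$. The total number of flips is $O(\rho p^{-3}\log^3n)=o(n)$. So only $o(n/k)$ vertices are ever incident to more than $k/100$ altered pairs. The probability of drawing a vertex that already has this property is $o(nk^{-2}\log n)=o(1)$. While one vertex is examined there are only $\rho\ell+1=o(k)$ further flips. Hence w.h.p.\ every answer has conditional mean within $p/50$ of $1/2$ if the drawn vertex is outside $K$, and within $p/50$ of $1/2+p/2$ if it is inside. Azuma--Hoeffding with $x=p/5$ and a union bound finish this case.

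Suppose that $3\gamma-2<\tau<6\gamma-4$. Query $\lceil p^{-4}\log n\rceil$ independent uniform pairs, and output $1$ if a fraction at least $1/2+p^2/4$ of the answers is positive. There are $o(k^2)$ flips in total. W.h.p.\ the edge density therefore stays at $1/2+o(p^2)$ under $H_0$, and at $1/2+(1/2+o(1))p^2$ under $H_1$. Apply Azuma--Hoeffding with $x=p^2/5$.
\end{proof}

\subsection{Finding the clique}\label{sec:alg_finding}

An accepted set is large enough that the adversary can disconnect only a few vertices from it. We use it as a reference set for classifying the other vertices.

\begin{proof}[Proof of Theorem~\ref{thm:recovery}(b)]
Let $\ell:=\lceil\log^2n\rceil$. To \emph{test} a vertex $w$ against a set $X$, query $w$ against $\ell$ independent uniform members of $X\setminus\{w\}$. The vertex passes if at least $0.7\ell$ answers are positive.
\begin{itemize}
\item \textbf{Step 1:} Run the sparse scan and choose an accepted set $X$.
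\item \textbf{Step 2:} Test every vertex outside $U$ against $X$. Let $K'$ be the set of vertices that pass.
\item \textbf{Step 3:} If $\tau<\gamma-1$, test every vertex against $K'$ and output those that pass. Otherwise output $K'$.
\end{itemize}
Since $\rho p^{-3}\le k/p=n$, the number of queries is $O((p^{-2}+n)\log^6n)$. By Azuma--Hoeffding, w.h.p.\ in every test the fraction of positive answers is within $0.05$ of the average conditional mean.

By Lemma~\ref{lem:scan}, w.h.p.\ every vertex of $K\setminus U$ has at least $0.8s$ neighbors in $X$ in the graph $G$. Also, w.h.p.\ for every $s$-set $X\subseteq U$, fewer than $\ell$ vertices outside $K\cup U$ have more than $0.6s$ neighbors in $X$. Indeed, the failure probability is at most $n^s(ne^{-s/50})^{\ell}=o(1)$. Finally, the number of vertices outside $U$ that acquire more than $s/100$ altered pairs to $X$ during Steps 1 and 2 is at most
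\[
\frac{100\rho(md+n\ell)}{s}=O\big(\rho p^{-2}\log^2n+k/\log^2n\big)=o(k).
\]
So Step 2 misclassifies only $o(k)$ vertices outside $U$. Since w.h.p.\ $|K\cap U|=O(s)=o(k)$, we get $|K'\triangle K|=o(k)$.

If also $\tau<\gamma-1$, then the total number of flips in all three steps is $O(\rho(p^{-2}+n)\log^6n)=o(k)$. W.h.p.\ every vertex outside $K$ has at most $0.55k$ neighbors in $K$ in the graph $G$. Hence in Step 3 all conditional means are $1-o(1)$ for vertices in $K$, and at most $0.55+o(1)$ for the others. The output is $K$.
\end{proof}

\section{Lower bounds}\label{sec:lb}

Write $G$ as the union of a graph $G_0\sim G(n,1/2)$ and the clique on $K$. To \emph{restore} a pair inside $K$ means to give it its status in $G_0$ if it has not been queried, and to do nothing otherwise. This costs at most one flip. Our adversaries are idle under $H_0$, and under $H_1$ they only restore pairs. They do not depend on the algorithm, so it suffices to prove bounds that are uniform over deterministic algorithms. We may pad an algorithm with extra queries.

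Call a query \emph{new} if its pair has not been queried before. For a new query at step $t$, let $\xi_t=+1$ if the answer is positive and $\xi_t=-1$ otherwise. A repeated query returns its old answer, and we let its sign $\xi_t$ be an auxiliary fair coin. The $t$th query is then a function of $\xi_1,\dots,\xi_{t-1}$. Under $H_0$ the vector $\xi=(\xi_1,\dots,\xi_q)$ is uniform. Under $H_1$, call step $t$ \emph{forced} if its query is new, lies inside $K$, and has not been restored. Forced steps have sign $+1$, and all other signs are fresh fair coins.

\subsection{A variant problem with forced signs}\label{sec:variant}

Let $K$ be any random subset of a set $V\subseteq[n]$. A \emph{rule} decides, as a function of $K$ and $\xi_1,\dots,\xi_{t-1}$, whether step $t$ is forced. It is defined for all sign sequences, including those of probability zero. Generating the signs as above gives the joint law
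\begin{equation}\label{eq:joint}
\p(K,\xi)=\p(K)\,2^{-q}\prod_{t\text{ forced}}(1+\xi_t).
\end{equation}
An \emph{$(\alpha,D)$-rule} has the following additional structure. There are sets $e_t\subseteq V$ of size at most two, where $e_t$ depends only on $\xi_1,\dots,\xi_{t-1}$. Step $t$ can be forced only if $\varnothing\ne e_t\subseteq K$. In that case the rule names an \emph{owner} in $e_t$, again as a function of $K$ and the earlier signs. For every $K$ and $\xi$ we require:
\begin{itemize}
\item each vertex owns at most $\alpha$ steps;
\item each vertex lies in $e_t$ for at most $D$ steps $t$, and $|e_t|=1$ for at most $D$ steps $t$.
\end{itemize}

A random set $K$ is \emph{$p$-spread} if $\p(S\subseteq K)\le p^{|S|}$ for every set $S$. A uniform $k$-subset of $[n]$ is $(k/n)$-spread. In this subsection $p>0$ is arbitrary.

\begin{lemma}[Forced signs are invisible]\label{lem:key}
Fix positive integers $\alpha$ and $A$ and a real $\eta>0$, and let $C:=2^{\alpha+2A+5}$. Let $K$ be $p$-spread, and let $\xi$ be generated by an $(\alpha,D)$-rule with
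\[
Dp^2+qp^4\le n^{-\eta}.
\]
Then the law of $\xi$ is within $o(1)$ of uniform in total variation. Moreover, for $n$ large, with probability at least $1-n^{-A}$ the conditional law of $K$ given $\xi$ is $Cp$-spread. Both statements are uniform over laws of $K$ and over rules.
\end{lemma}

\begin{proof}
Let $\p_0$ be the uniform law on signs, let $r:=\lceil\log n\rceil$, and take all norms under $\p_0$. We use the inequalities of Burkholder~\cite{Bur88} and Doob in the following combined form: a martingale with differences $\Delta_t$ satisfies, for $r\ge2$,
\begin{equation}\label{eq:burkholder}
\Big\|\max_t|\Delta_1+\dots+\Delta_t|\Big\|_r\le r\,\Big\|\Big(\sum\nolimits_t\Delta_t^2\Big)^{1/2}\Big\|_r.
\end{equation}
For $S\subseteq V$, define
\[
M_t(S):=p^{-|S|}\,\E_K\bigg[\one\{S\subseteq K\}\prod_{\substack{u\le t\text{ forced}\\ \text{owner of }u\text{ not in }S}}(1+\xi_u)\bigg],
\]
where $\E_K$ averages over the prior with the signs held fixed. Then $M_0(S)\le1$, and $Z:=M_q(\varnothing)$ is the likelihood ratio of $\xi$ with respect to $\p_0$.

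We have $M_t(S)-M_{t-1}(S)=\xi_tc_t(S)$, where $c_t(S)\ge0$ depends only on the earlier signs. So $M_t(S)$ is a $\p_0$-martingale. A set $K$ contributes to $c_t(S)$ only if step $t$ is forced with an owner outside $S$. Thus $c_t(S)=0$ if $e_t\subseteq S$. Otherwise every contributing $K$ contains $S\cup e_t$. The vertices of $e_t\setminus S$ own at most $\alpha|e_t\setminus S|$ factors of the product, and each factor is at most $2$. Dropping these factors gives
\begin{equation}\label{eq:recursion}
c_t(S)\le(2^{\alpha}p)^{|e_t\setminus S|}\,M_{t-1}(S\cup e_t).
\end{equation}

To close this recursion, we measure time separately for each $S$. Let $\deg_t(S)$ be the number of steps $u\le t$ with $e_u\cap S\ne\varnothing$. It is nondecreasing in $t$ and is determined by $\xi_1,\dots,\xi_{t-1}$. For integers $j\ge1$, put
\[
M^*_j(S):=\max\{M_t(S):0\le t\le q,\ \deg_t(S)\le jD\},\qquad \nu_j:=\max_S\|M_j^*(S)\|_r,
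\]
and let $\Theta:=\sup_{j\ge1}2^{-j}\nu_j$. This is finite, because there are only finitely many sets, times, and sign sequences.

Fix $S$ and $j$, and let $Y_i:=\max_eM_i^*(S\cup e)$, where $e$ ranges over sets of size one or two. There are at most $n^2$ such sets, so $\|Y_i\|_r\le n^{2/r}\nu_i\le4\cdot2^i\Theta$. The steps with $\deg_t(S)\le jD$ and $e_t\not\subseteq S$ are of two kinds.
\begin{itemize}
\item \textit{The set $e_t$ meets $S$.} For each $1\le i\le j$, at most $D$ such steps have $(i-1)D<\deg_t(S)\le iD$. For these steps $\deg_{t-1}(S\cup e_t)\le(i+1)D$, so \eqref{eq:recursion} gives $c_t(S)\le2^{\alpha}p\,Y_{i+1}$.
\item \textit{The set $e_t$ is disjoint from $S$.} Then $\deg_{t-1}(S\cup e_t)\le(j+2)D$. At most $D$ such steps are singletons, and they have $c_t(S)\le2^{\alpha}p\,Y_{j+2}$. The others have $c_t(S)\le4^{\alpha}p^2Y_{j+2}$.
\end{itemize}
With $\theta:=4^{\alpha}n^{-\eta/2}$, it follows that
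\[
\Big(\sum_{t:\,\deg_t(S)\le jD}c_t(S)^2\Big)^{1/2}\le\theta\sum_{i=2}^{j+2}Y_i.
\]
Apply~\eqref{eq:burkholder} to the differences $\xi_tc_t(S)\one\{\deg_t(S)\le jD\}$. This yields
\begin{equation}\label{eq:closed}
\Big\|\max_{t:\,\deg_t(S)\le jD}|M_t(S)-M_0(S)|\Big\|_r\le32\,r\theta\,2^j\Theta.
\end{equation}
Therefore $\Theta\le1/2+32r\theta\Theta$. Since $r\theta\to0$, we get $\Theta\le1$ for large $n$.

Taking $S=\varnothing$ and $j=1$ in~\eqref{eq:closed} gives $\|Z-1\|_r\le64r\theta=o(1)$, which proves the first claim. It also gives $\p_0(Z<1/2)\le(128r\theta)^r=n^{-\omega(1)}$.

For $S\ne\varnothing$ we have $\deg_q(S)\le|S|D$, so $\|M_q(S)\|_r\le2^{|S|}$. By Markov's inequality,
\[
\p_0\big(M_q(S)>2^{(2A+4)|S|}\big)\le n^{-(2A+3)|S|}.
\]
Summing over $S$, we see that outside an event of $\p_0$-probability $3n^{-2A-2}$ we have $Z\ge1/2$ and $M_q(S)\le2^{(2A+4)|S|}$ for all $S\ne\varnothing$. Since $\|Z\|_2\le2$, the Cauchy--Schwarz inequality bounds the probability of this exceptional event under the true law by $n^{-A}$. Outside it, for every $S\ne\varnothing$,
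\[
\p(S\subseteq K\mid\xi)\le\frac{(2^{\alpha}p)^{|S|}M_q(S)}{Z}\le(Cp)^{|S|}.\qedhere
\]
\end{proof}

The rules that come from our adversaries obey the required bounds only for typical $K$, so we will modify them. Given a rule, sets $e_t$, and a choice of owners, the \emph{$\alpha$-truncation} of the rule leaves a step unforced if $e_t=\varnothing$ or if its owner already owns $\alpha$ steps. Otherwise it follows the given rule. The next lemma lets us check that truncation is harmless by considering one fixed query sequence at a time.

\begin{lemma}[Comparison]\label{lem:compare}
Let $P$ and $Q$ be the laws of $(K,\xi)$ under two rules with the same prior, where the second rule satisfies the assumptions of Lemma~\ref{lem:key}. Suppose that the rules force the same steps whenever $(K,\xi)$ lies outside a set $\cE$. Suppose also that $\p((K',\xi)\in\cE)\le\beta$ for every fixed $\xi$ and every $Cp$-spread random set $K'$. Then $\TV(P,Q)\le\beta+n^{-A}$ for large $n$.
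\end{lemma}

\begin{proof}
By~\eqref{eq:joint}, $P$ and $Q$ give the same mass to every point outside $\cE$. Hence $\TV(P,Q)\le Q(\cE)$. Now condition on $\xi$ under $Q$ and apply Lemma~\ref{lem:key}.
\end{proof}

\subsection{Hiding the clique from a test}\label{sec:lb_detection}

We return to $p=k/n$. Both adversaries in this subsection divide time into blocks of equal length. Work done \emph{during} a block uses the flips that follow its queries, so it is finished before the next block starts. If an adversary runs out of flips, it does as much as it can in a fixed order.

The first adversary restores the pairs among those clique vertices that have already appeared in a query inside $K$.

\begin{lemma}\label{lem:cubic}
Let $\tau>\gamma-1$, let $\rho_1:=\min\{\rho,1\}$, and fix $\eps>0$. There is an adversary against which every algorithm with $q\le n^{-\eps}\rho_1p^{-3}$ queries has risk at least $1-o(1)$.
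\end{lemma}

\begin{proof}
Decreasing $\eps$ if necessary, assume that $\rho_1/p\ge n^{\eps}$. Set
\[
W:=\lfloor n^{-\eps/4}/p\rfloor,\qquad h:=n^{-3\eps/4}\rho_1/p,\qquad D:=\lfloor n^{-\eps/2}p^{-2}\rfloor,\qquad a:=\lceil16/\eps\rceil.
\]
Use blocks of length $W$. Call a query inside $K$ a \emph{hit}, and let $U_i$ be the set of endpoints of hits in blocks $1,\dots,i$, with $U_0=\varnothing$. During block $i+1$ the adversary restores all pairs inside $U_i$ that meet $U_i\setminus U_{i-1}$.

Let $\cE$ be the set of $(K,\xi)$ for which at least one of the following holds:
\begin{itemize}
\item the queries of some block involve more than $a$ vertices of $K$;
\item there are more than $h$ hits;
\item some vertex of $K$ lies in more than $D$ queries.
\end{itemize}
A fixed $\xi$ determines all the queries. For a $Cp$-spread set, with $C$ any constant, the three events therefore have probability at most
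\[
q(2WCp)^{a+1},\qquad qC^2p^2/h,\qquad (2q/D)Cp,
\]
respectively. Since $q\le n^3$, all three bounds are $o(1)$.

Outside $\cE$ the adversary has to restore at most $2ah\le\rho W-1$ pairs per block, which it can afford. Thus all pairs inside $U_i$ are restored by the end of block $i+1$. Let the owner of a forced step be the endpoint whose first hit came later, breaking ties by label. If $v$ is first hit in block $i$, then every pair that it owns lies inside $U_i$, and so is queried in block $i$ or $i+1$. Forced queries are distinct, so $v$ owns at most $2a$ steps.

Let $e_t$ be the $t$th query, unless one of its endpoints lies in at least $D$ earlier queries, in which case let $e_t=\varnothing$. The $2a$-truncation is a $(2a,D)$-rule, and it agrees with the actual rule outside $\cE$. Moreover, $Dp^2+qp^4\le n^{-\eps/2}+p$. By Lemmas~\ref{lem:key} and~\ref{lem:compare}, the law of $\xi$ under $H_1$ is within $o(1)$ of its law under $H_0$.
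\end{proof}

The second adversary removes entire vertices from the clique. Assume that $\tau>3\gamma-2$, and fix $\eps>0$ so small that $\rho\ge n^{4\eps}kp^2$ and $1/p\ge n^{4\eps}$. Set
\[
T:=\lfloor n^{-3\eps}p^{-2}\rfloor,\qquad R:=\lfloor n^{-\eps}/p\rfloor.
\]
For large $n$ we have
\begin{equation}\label{eq:TR}
R\le T\le2n^{-\eps}R^2\qquad\text{and}\qquad\rho T\ge n^{\eps}k/2.
\end{equation}
Use blocks of length $T$. The \emph{load} of a vertex is the number of queries so far that contain it. Put $V_{-1}=V_0=[n]$ and $B_0=\varnothing$. At the end of block $i$, let the \emph{batch} $B_i$ consist of the $R$ vertices of $V_{i-1}$ with the largest loads, and let $V_i:=V_{i-1}\setminus B_i$. Ties are broken by label, and $B_i=V_{i-1}$ if fewer than $R$ vertices remain. These sets depend only on the queries, and not otherwise on $K$. The following is the standard cup game bound~\cite{CE78,DS87}.

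\begin{lemma}\label{lem:cup}
For large $n$, every vertex of $V_i$ has load at most $R$ at the end of block $i$.
\end{lemma}

\begin{proof}
Let $v\in V_i$, so that $B_1,\dots,B_i$ all have size $R$. For $j\le i$, let $y_j$ be the average load of $X_j:=B_j\cup\dots\cup B_i$ at the end of block $j$, and let $y_0=0$. The load of $v$ is at most $y_i$. A block adds $2T$ to the total load. At the end of block $j-1\ge1$, each vertex of $B_{j-1}$ has at least the load of each vertex of $X_j$. Hence $y_j\le y_{j-1}+2T/|X_j|$ for $1\le j\le i$. Summing gives $y_i\le(2T/R)(1+\ln n)$, which is at most $R$ by~\eqref{eq:TR}.
\end{proof}

\begin{lemma}\label{lem:quartic}
Let $\tau>3\gamma-2$ and let $\eps$ be as above. There is an adversary that restores all pairs inside $K$ within $\lceil k^2/\rho\rceil$ steps and has the following property. For every algorithm with $q\le n^{-\eps}p^{-4}$ queries, the law of $(K,\xi)$ is within $o(1)$ in total variation of a law that satisfies the conclusions of Lemma~\ref{lem:key} with $A=1$ and a constant $C$.
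\end{lemma}

\begin{proof}
During block $i+1$ the adversary first restores all pairs inside $K$ that meet $B_i$. It spends every other available flip on restoring further pairs of $K$. It is thus never idle before all pairs are restored, which gives the first claim.

Pad $q$ to a multiple of $T$, and let $a:=\lceil2/\eps\rceil$. Let $\cE$ be the set of $(K,\xi)$ for which some batch contains more than $a$ vertices of $K$, or some vertex has more than $a$ vertices of $K$ among its partners in its first $R$ queries. For fixed $\xi$ and a $Cp$-spread set, $\cE$ has probability at most $2n(RCp)^{a+1}=o(1)$.

Outside $\cE$, handling a batch takes at most $ak\le\rho T-1$ flips. So a forced query in block $i$ lies inside $V_{i-2}$. Let its owner be the endpoint with the smaller current load, breaking ties by label. A vertex $w$ owns at most $a$ of its first $R$ queries. If $w$ owns a later query, in block $i$, then both endpoints have load greater than $R$ at the end of that block. By Lemma~\ref{lem:cup}, both lie in $V_{i-2}\setminus V_i=B_{i-1}\cup B_i$. Thus, if $w\in B_j$, the other endpoint lies in $K\cap(B_{j-1}\cup B_j\cup B_{j+1})$, which has at most $3a$ elements. In total $w$ owns at most $4a$ steps.

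For a step $t$ in block $i$, let $e_t$ be the query if it lies inside $V_{i-2}$, and let $e_t=\varnothing$ otherwise. By Lemma~\ref{lem:cup}, each vertex lies in at most $R+2T\le3T$ of these sets. The $4a$-truncation is therefore a $(4a,3T)$-rule that agrees with the actual rule outside $\cE$. Since $3Tp^2+qp^4\le n^{-\eps/2}$, Lemmas~\ref{lem:key} and~\ref{lem:compare} apply.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:detection}(a)]
In the first case of the definition of $\delta^*$, let the adversary be idle. The claim is then \cite[Theorem~1(a)]{RS20}, which says that $o(n^2/k^2)$ adaptive queries leave risk at least $1-o(1)$. The second and third cases follow from Lemma~\ref{lem:cubic}. The fourth follows from Lemma~\ref{lem:quartic}, with $\eps$ small enough.

In the fifth case, choose $\eps$ so that also $q_0:=\lceil k^2/\rho\rceil\le n^{-\eps}p^{-4}$. By Lemma~\ref{lem:quartic}, the first $q_0$ signs are within $o(1)$ of uniform. No later step is forced, so all later signs are fresh fair coins.
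\end{proof}

\subsection{Hiding a clique that can be detected}\label{sec:lb_recovery}

When $3\gamma-2<\tau<6\gamma-4$, the clique survives long enough to be detected. So we cannot rule out recovery by comparing the whole run with $H_0$. We instead apply Lemma~\ref{lem:key} to two blocks at a time, and reveal the old batches as we go.

Assume that $\gamma>2/3$ and $\tau>3\gamma-2$, and keep $\eps$, $T$, $R$, $B_i$, and $V_i$ as above. Partition $[n]$ in advance into sets $J_1,\dots,J_T$ of size at most $2n/T$; this is possible because $T\le n$. After the $s$th query of block $i+1$, declare that all pairs $\{u,v\}$ with $u\in B_i$ and $v\in J_s$ \emph{expire}. A query is \emph{live} if it is new and its pair has not expired. Whether a query is live is determined by the earlier signs, and a live query in block $i$ lies inside $V_{i-2}$.

The \emph{ideal rule} forces exactly the live queries inside $K$. Let $I:=\lceil n/R\rceil$, so that $V_I=\varnothing$. We pad the algorithm to at least $I+2$ blocks.

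\begin{lemma}\label{lem:long}
Let $\gamma>2/3$, $\tau>3\gamma-2$, and $a:=\lceil6/\eps\rceil$. Under the ideal rule, for every algorithm, w.h.p.\ each batch contains at most $a$ vertices of $K$ and at most $5ak$ steps are forced.
\end{lemma}

\begin{proof}
We first let $K$ contain each vertex independently with probability $p$, and condition on its size at the end. Let $\Gamma_i$ be the graph of live queries in blocks $1,\dots,i$. Consider the events
\begin{align*}
\cB_i&:=\{|K\cap B_i|\le a\},\\
\cN_i&:=\{\text{every }w\in V_i\text{ has at most }a\text{ neighbors in }K\cap V_i\text{ in }\Gamma_i\},\\
\cO_i&:=\{\text{every }w\in V_i\text{ has at most }a\text{ neighbors in }K\setminus V_i\text{ in }\Gamma_i\},
\end{align*}
and let $\cH_i:=\bigcap_{1\le j\le i}(\cB_j\cap\cN_j\cap\cO_j)$. We will show that $\p(\cH_I)\ge1-O(n^{-3})$.

Let $\cG_i$ be the $\sigma$-field generated by the signs in blocks $1,\dots,i$, the set $K\setminus V_i$, and the events $\cN_1,\dots,\cN_i$. Then $\cH_i\in\cG_i$. Let $\cF_i$ be generated by $\cG_{i-1}$ and the signs in blocks $i$ and $i+1$. The $\cF_i$ increase with $i$. Note that $\cF_i$ determines every live query that meets $B_i$, while the set $K\cap B_i$ is added only in $\cF_{i+1}$.

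\medskip\noindent\textbf{Step 1: On $\cH_{i-1}$, the conditional law of $K\cap V_{i-1}$ given $\cG_{i-1}$ is $p_1$-spread, where $p_1:=2^{2a+1}p$.}
By~\eqref{eq:joint}, the conditional probability that $K\cap V_{i-1}=X$ is proportional to
\[
\Big(\frac{p}{1-p}\Big)^{|X|}\,\one\{\cN_1\cap\dots\cap\cN_{i-1}\}\prod_{t\le(i-1)T\text{ forced}}(1+\xi_t).
\]
Suppose that this weight is positive and that $S\subseteq X$. Deleting $S$ from $X$ preserves the events $\cN_j$, and it removes from the product the forced steps that meet $S$. By $\cN_{i-1}$ and $\cO_{i-1}$, there are at most $2a|S|$ of these, and each contributes a factor $2$. So the weight of $X$ is at most $p_1^{|S|}$ times that of $X\setminus S$. The map $X\mapsto X\setminus S$ is injective on sets that contain $S$, and summing over $X$ proves the claim.

\medskip\noindent\textbf{Step 2: Two more blocks nearly preserve this property.}
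For a constant $C'$ chosen below, put $p_2:=C'p$. Call stage $i$ \emph{regular} if
\begin{equation}\label{eq:regular}
\p(S\subseteq K\mid\cF_i)\le p_2^{|S|}\qquad\text{for all }S\subseteq V_{i-1}\text{ with }|S|\le a+1.
\end{equation}
This is an event in $\cF_i$. We claim that on $\cH_{i-1}$ it has conditional probability $1-O(n^{-4})$ given $\cG_{i-1}$.

Condition on $\cG_{i-1}$, and view blocks $i$ and $i+1$ as an instance of the variant problem with $V=V_{i-1}$. Their live queries lie inside $V_{i-1}\cup B_{i-1}$. The set $S_0:=K\cap B_{i-1}$ is known and has at most $a$ elements. A live query inside $S_0$ has a known positive answer. We may therefore replace its sign by an auxiliary coin, without changing the later queries or the conditional law of $K$. For a live query inside $V_{i-1}\cup S_0$, let $e_t$ be its intersection with $V_{i-1}$. For every other query let $e_t=\varnothing$. Now step $t$ is forced exactly when $\varnothing\ne e_t\subseteq K$.

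A forced singleton is owned by its element, so each vertex owns at most $a$ singletons. Assign each two-element set $e_t$ to the endpoint that lies in fewer earlier queries of these two blocks, breaking ties by label. This endpoint is the owner if the step is forced. Let $\Pi(w)$ be the set of other endpoints of the pairs assigned to $w$; it depends only on the signs. The first $R$ queries at $w$ contribute at most $R$ elements to $\Pi(w)$. Every further element lies in at least $R$ queries of the two blocks. Hence $|\Pi(w)|\le R+4T/R\le2R$ by~\eqref{eq:TR}.

Let $A:=a+5$ and $b:=\lceil(A+1)/\eps\rceil$. The $(a+b)$-truncation is an $(a+b,2T)$-rule with $2T$ steps, and $2T(p_1^2+p_1^4)\le n^{-2\eps}$. It agrees with the ideal rule unless $|K\cap\Pi(w)|>b$ for some $w$. Let $P$ and $Q$ be the joint laws under the ideal rule and its truncation, and let $C$ be the constant of Lemma~\ref{lem:key}. By Step 1 and Lemma~\ref{lem:compare},
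\[
\TV(P,Q)\le n(2RCp_1)^{b+1}+n^{-A}\le2n^{-A}.
\]
By the triangle inequality, the $P$-expectation of $\TV(P(\cdot\mid\xi),Q(\cdot\mid\xi))$ is at most $2\TV(P,Q)$. Markov's inequality shows that this distance is at most $n^{-a-1}$, except with probability $4n^{-4}$. Also, $Q(\cdot\mid\xi)$ is $Cp_1$-spread except with $P$-probability $3n^{-A}$. Since $p\ge1/n$, these two facts give~\eqref{eq:regular} with $p_2=2Cp_1$.

\medskip\noindent\textbf{Step 3: The events $\cB_i$ and $\cN_i$.}
The batch $B_i$ and the sets $\{u\in V_i:\{u,w\}\in\Gamma_i\}$, for $w\in V_i$, are $\cF_i$-measurable subsets of $V_{i-1}$. By Lemma~\ref{lem:cup} they have size at most $R$. If stage $i$ is regular, then $\cB_i\cap\cN_i$ therefore fails with conditional probability at most $(n+1)(Rp_2)^{a+1}=O(n^{-5})$.

\medskip\noindent\textbf{Step 4: The events $\cO_i$.}
Fix a vertex $w$. If stage $i$ is regular, let $L_i$ be the set of $u\in B_i$ that are joined to $w$ by a live query made in some block $j$ with $w\in V_j$. Otherwise let $L_i:=\varnothing$. Such a query has $j\le i+1$, so $L_i$ is $\cF_i$-measurable. Lemma~\ref{lem:cup} gives $\sum_i|L_i|\le R$.

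Let $x_i:=\min\{|K\cap L_i|,a+1\}$, which is $\cF_{i+1}$-measurable, and let $\lambda:=1/(Rp_2)$. By~\eqref{eq:regular},
\[
\E\big[(1+\lambda)^{x_i}\mid\cF_i\big]\le\sum_{\substack{S\subseteq L_i\\|S|\le a+1}}\lambda^{|S|}\,\p(S\subseteq K\mid\cF_i)\le(1+\lambda p_2)^{|L_i|}\le e^{|L_i|/R}.
\]
Thus $\prod_{i\le I}(1+\lambda)^{x_i}e^{-|L_i|/R}$ has expectation at most $1$, and
\[
\p\Big(\sum\nolimits_{i\le I}x_i\ge a+1\Big)\le e\,(Rp_2)^{a+1}=O(n^{-6}).
\]
If stages $1,\dots,i$ are regular and $\cO_i$ fails at $w$, then $\sum_jx_j\ge a+1$.

\medskip\noindent\textbf{Step 5: Conclusion.}
Take a union bound over the failures in Steps 2 and 3 for all $i\le I\le n$, and over the failures in Step 4 for all $w$. If none of them occurs, then by induction on $i$ every stage is regular and every $\cH_i$ holds. So $\p(\cH_I)\ge1-O(n^{-3})$. Since $k$ is a mode of the binomial law with parameters $n$ and $k/n$, we have $\p(|K|=k)\ge1/(n+1)$. Hence $\cH_I$ also holds w.h.p.\ when $K$ is a uniform $k$-set.

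It remains to count the forced steps on $\cH_I$. Charge a forced query in block $i$ to an endpoint in $V_i$ if it has one, and to either endpoint otherwise. Consider $w\in K\cap B_j$. Its charges of the first kind are edges of $\Gamma_{j-1}$, so $\cN_{j-1}$ and $\cO_{j-1}$ allow at most $2a$ of them. A charge of the second kind has both endpoints in $B_{i-1}\cup B_i$, so its other endpoint lies in $K\cap(B_{j-1}\cup B_j\cup B_{j+1})$. There are at most $3a$ of these. The total is at most $5ak$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}(a)]
\textit{Part (i).} Suppose first that $\gamma\le2/3$, so that $\tau>3\gamma-2\ge6\gamma-4$. Use the adversary of Lemma~\ref{lem:quartic}, with $\eps$ so small that $q_0=\lceil k^2/\rho\rceil\le n^{-\eps}p^{-4}$. The signs after step $q_0$ are independent of $K$ and of the earlier signs. Under the comparison law of that lemma we therefore have $\E|\wh K\cap K|\le2k(Cp+1/n)=o(k)$. Markov's inequality gives the claim.

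Now let $\gamma>2/3$. The adversary restores each pair inside $K$ at the moment it expires, as far as its budget allows. Since $k/T\ge n^{3\eps}$, w.h.p.\ $|K\cap J_s|\le4k/T$ for all $s$. If moreover each batch contains at most $a$ vertices of $K$, then the number of pairs to restore after any one query is at most
\[
4ak/T\le8a\,n^{3\eps}kp^2\le\lfloor\rho\rfloor.
\]
In that case the actual rule and the ideal rule force the same steps. By~\eqref{eq:joint} and Lemma~\ref{lem:long}, their joint laws are within $o(1)$ in total variation. So we may work with the ideal rule.

When at most $5ak$ steps are forced, \eqref{eq:joint} is at most $2^{5ak}$ times the product of the prior and the uniform law on signs. Under this product law $\wh K$ is independent of $K$, so $|\wh K\cap K|\ge j$ has probability at most $2^{2k}p^j$. Therefore
\[
\p(|\wh K\cap K|\ge j)\le o(1)+2^{(5a+2)k}p^j.
\]
Take $j=\lceil(5a+3)k/\log(1/p)\rceil=O(k/\log n)$.

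\medskip\noindent\textit{Part (ii).} The adversary picks a uniform vertex $v\in K$. It restores all pairs of $K$ at $v$ during the first $q_1=\lceil k/\rho\rceil=o(n)$ steps. Compare this with the run on the static graph obtained from $G_0$ by planting only $K\setminus\{v\}$. Given $K\setminus\{v\}$ and the static run, $v$ is uniform among $n-k+1$ vertices. The two runs agree unless $v$ appears in the first $q_1$ queries of the static run. Hence $\p_1(\wh K=K)\le(2q_1+1)/(n-k+1)=o(1)$.

\medskip\noindent\textit{Part (iii).} The adversary is idle. If $\gamma\le1/2$, then $q=o(p^{-2})$. The run on $G_0$ is independent of $K$, so its output meets $K$ in at most $2kp=o(k)$ vertices in expectation. It agrees with the run on $G$ unless one of its queries lies inside $K$, which has probability at most $qp^2=o(1)$.

If $\gamma>1/2$, then $q=o(n)$. Whenever a vertex first appears in a query, reveal whether it belongs to $K$. At all times, each unrevealed vertex belongs to $K$ with conditional probability at most $k/(n-2q)$. Counting the revealed vertices and the unrevealed members of $\wh K$ gives $\E|\wh K\cap K|\le(2q+2k)k/(n-2q)=o(k)$. In both cases Markov's inequality completes the proof.
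\end{proof}

\begin{thebibliography}{99}

\bibitem{ALLLM16}
A.~Anagnostopoulos, J.~{\L}\k{a}cki, S.~Lattanzi, S.~Leonardi, and M.~Mahdian.
\newblock Community detection on evolving graphs.
\newblock In {\em Advances in Neural Information Processing Systems}, pages 3522--3530, 2016.

\bibitem{BKMR}
O.~Ben-Eliezer, E.~Kelman, U.~Meir, and S.~Raskhodnikova.
\newblock Property testing with online adversaries.
\newblock arXiv:2311.16566, 2023.

\bibitem{Bur88}
D.~L. Burkholder.
\newblock Sharp inequalities for martingales and stochastic integrals.
\newblock {\em Ast\'erisque}, 157--158:75--94, 1988.

\bibitem{CE78}
V.~Chv\'atal and P.~Erd\H{o}s.
\newblock Biased positional games.
\newblock {\em Annals of Discrete Mathematics}, 2:221--229, 1978.

\bibitem{DS87}
P.~Dietz and D.~Sleator.
\newblock Two algorithms for maintaining order in a list.
\newblock In {\em Proceedings of the 19th ACM Symposium on Theory of Computing (STOC)}, pages 365--372, 1987.

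\bibitem{HMP}
W.~Huleihel, A.~Mazumdar, and S.~Pal.
\newblock Random subgraph detection using queries.
\newblock arXiv:2110.00744, 2021.

\bibitem{KRV23}
I.~Kalemaj, S.~Raskhodnikova, and N.~Varma.
\newblock Sublinear-time computation in the presence of online erasures.
\newblock {\em Theory of Computing}, 19, 2023.

\bibitem{MAC20}
J.~Mardia, H.~Asi, and K.~A. Chandrasekher.
\newblock Finding planted cliques in sublinear time.
\newblock arXiv:2004.12002, 2020.

\bibitem{MVW24}
J.~Mardia, K.~A. Verchand, and A.~S. Wein.
\newblock Low-degree phase transitions for detecting a planted clique in sublinear time.
\newblock arXiv:2402.05451, 2024.

\bibitem{RS20}
M.~Z. R\'acz and B.~Schiffer.
\newblock Finding a planted clique by adaptive probing.
\newblock {\em ALEA, Latin American Journal of Probability and Mathematical Statistics}, 17:775--790, 2020.

\bibitem{Ste17}
J.~Steinhardt.
\newblock Does robustness imply tractability? A lower bound for planted clique in the semi-random model.
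\newblock arXiv:1704.05120, 2017.

\bibitem{SF26}
Subgraph freeness testing with online erasures via fast Maker--Breaker games.
\newblock arXiv:2612.27130, 2026.

\end{thebibliography}

\end{document}
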